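\documentclass[onecolumn,nofootinbib,notitlepage]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theoremsup}{Supplemental Theorem}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\alv}{\boldsymbol{\alpha}}
\newcommand{\kv}{\boldsymbol{k}}
\newcommand{\lv}{\boldsymbol{l}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\fsur}{\widetilde{f}_{\kappa}}
\newcommand{\fest}{\widehat{f}_{\kappa}}
\newcommand{\normO}{\lVert O\rVert_\infty}

\begin{document}

\title{A short proof that patches of quantum landscapes have classical surrogates}
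\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum computer need not be consulted at every point of an expectation landscape. Lerch \textit{et al.} showed that, after polynomially many measurements, a \textit{classical surrogate} reproduces a landscape with $m$ parameters on most of any patch of width $\OC(1/\sqrt{m})$, and on all of any patch of width $\OC(1/m)$. In this work, we prove their theorem, with its explicit error bounds, in about a page. We treat the square of the Taylor remainder as a single power series and average it one coordinate at a time. A central limit argument, a comparison of moments and the resummation of a double series are thereby replaced by the inequality $(2s+1)!\geq 6^s s!$. The same computation covers unequal radii, Gaussian initializations and Euclidean balls.
\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms are often started in a small region, or \textit{patch}, of parameter space, because such regions can have usable gradients even when the full landscape does not~\cite{mhiri}. Provable trainability, however, tends to come with classical simulability~\cite{cerezo}. Lerch \textit{et al.}~\cite{lerch} established this for patches in great generality. Their main theorem provides an efficient classical surrogate for a patch around an arbitrary point, for any parameterized channel whose derivatives are suitably bounded and measurable. With $m$ parameters, the guarantee for width $1/m$ is a consequence of Taylor's theorem. The guarantee for the more relevant width $1/\sqrt m$ takes them several pages, which prompts the question: \textit{how much of that work is needed?}

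In this work, we give a short, self-contained proof of the whole theorem. We prove both its main-text form (Theorem~1 of Ref.~\cite{lerch}) and its formal version with shot noise (Supplemental Theorem~3 there), under the same hypotheses and with equal or smaller constants. The only outside results used are Taylor's theorem in one variable, the multinomial theorem, and the inequalities of Markov and Hoeffding. The separate results of Ref.~\cite{lerch} on Pauli propagation are not our subject.

Classical surrogates for quantum learning models were introduced in Ref.~\cite{schreiber}, and local models of a landscape are used for optimization in Ref.~\cite{koczor}. Among later works, the closest is that of Meyer \textit{et al.}~\cite{meyer}. They bound the worst-case and mean square errors of a Taylor surrogate, with uniform or Gaussian parameters, for near-Clifford circuits whose derivatives are computed classically. Worst-case Taylor bounds also appear for control landscapes~\cite{calzavara}, for tensor-train surrogates~\cite{nair}, and earlier in high-dimensional approximation theory~\cite{vybiral}. To our knowledge, Ref.~\cite{lerch} contains the only previous proof of the general theorem.

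From Ref.~\cite{lerch} we keep the Taylor surrogate, its worst-case bound, the use of sign symmetry, and the weighted random allocation of shots (see also Ref.~\cite{arrasmith}). The method of majorants goes back to Cauchy~\cite{krantz}, and our factorial inequality is the familiar termwise proof that $\sinh(t)/t\leq e^{t^2/6}$. Our contribution is the observation that these two classical tools dispose of the difficult part of the theorem.

\section{Background}

An expectation landscape is a function
\begin{equation}\label{eq:landscape}
    f(\alv)=\operatorname{Tr}[\mathcal{E}_{\alv}(\rho)\,O]\,,\qquad \alv\in\mathbb{R}^m,
\end{equation}
specified by an $n$-qubit state $\rho$, a family of channels $\mathcal{E}_{\alv}$ and an observable $O$. A \textit{shot at} $\alv$ prepares $\mathcal{E}_{\alv}(\rho)$ and measures it in the eigenbasis of $O$. The outcome has mean $f(\alv)$ and magnitude at most $\normO$. No other fact about quantum mechanics will be needed.

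\subsection{Classical simulation and surrogation}

The patch with center $\alv^*$ and radius $r>0$ is the hypercube
\begin{equation}\label{eq:patch}
    \VC(\alv^*,r)=\{\alv^*+r\uv \;:\; \uv\in[-1,1]^m\}\,.
\end{equation}
Throughout, $\alv$ and $\uv$ are related by $\alv=\alv^*+r\uv$, and $\Ebb_{\alv}$ is the uniform average over the patch. An efficient classical surrogate is an approximation to $f$ that is built from a polynomial-time phase of quantum data collection, and can then be evaluated in classical polynomial time. We say that a quantity can be \textit{estimated efficiently} if additive error $\eta$ with failure probability $\delta$ is achievable in time $\poly(n,m,1/\eta,1/\delta)$.

\subsection{Majorants}\label{sec:majorants}

A power series $A$ is \textit{majorized} by a power series $M$ if the absolute value of each coefficient of $A$ is at most the corresponding coefficient of $M$. In that case $A^2$ is majorized by $M^2$, because each coefficient of a square is a finite sum of products of the original coefficients. If, moreover, $M(1,\dots,1)$ is finite, then the series $A$ and $A^2$ converge absolutely and uniformly on $[-1,1]^m$. They can therefore be averaged term by term.

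\section{General patches}

\subsection{Error guarantees}

We first state the result informally. The version with explicit bounds is Supplemental Theorem~\ref{thm:formal}, and both are proved in Appendix~\ref{app:general}.

\begin{theorem}[General Surrogation Guarantee, Informal~\cite{lerch}]\label{thm:informal}
Let $f$ be as in Eq.~\eqref{eq:landscape} with $\normO\in\OC(1)$, and let $\alv^*$ be arbitrary. Suppose there is a $\gamma\in\OC(1)$ such that, for every $s$, all partial derivatives of $f$ of order $s$ have magnitude at most $\gamma^s\normO$ on $\VC(\alv^*,r)$. Suppose also that a quantum computer can estimate the derivatives of any constant order efficiently. Then, for any constants $\epsilon,\delta\in(0,1)$, there is an efficient classical surrogate which, with probability at least $1-\delta$ over the collected data, is within $\epsilon$ of $f$
\begin{enumerate}
    \item[(i)] on at least a fraction $1-\delta$ of the patch, if $r\in\OC(1/\sqrt m)$;
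    \item[(ii)] at every point of the patch, if $r\in\OC(1/m)$.
\end{enumerate}
\end{theorem}

The surrogate is a Taylor polynomial of constant degree $\kappa$, and the main task is to bound the remainder $R$. Take $\normO=1$ and put $h=\gamma r$. The derivative bound says that $R$ is majorized by $e^{h(u_1+\dots+u_m)}$. In the worst case each coordinate contributes a factor $e^h$, so the relevant parameter is $mh$. This explains the width $1/m$.

For the average case, $R^2$ is majorized by $e^{2h(u_1+\dots+u_m)}$ and has no terms of degree below $2\kappa+2$. On averaging, each coordinate contributes a factor $\sinh(2h)/2h$. As a series in $h$, this is majorized by $e^{2h^2/3}$. The mean square error is thus at most a tail of the exponential series at $\lambda=2mh^2/3$,
\begin{equation}
    \Ebb_{\alv}[R^2]\leq\sum_{s>\kappa}\frac{\lambda^s}{s!}\,,
\end{equation}
which explains the width $1/\sqrt m$.

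\subsection{Comparison with the original proof}

Ref.~\cite{lerch} expands the mean square error as a double series over two Taylor orders, and bounds each term by a moment of the sum $S_m$ of the $m$ perturbations. Three further steps follow. The normalized moments of $S_m$ are argued to increase with $m$.\footnote{As written, that step needs repair. It uses the recursion $S_{m+1}=S_m+\delta_{m+1}$, which requires both sums to have the same radius. It also uses $\operatorname{Var}S_m\geq\operatorname{Var}S_{m+1}$, which requires the radius to shrink with $m$. Proposition~\ref{prop:truncation} confirms the resulting error bound, for every $r$.} Their limits are identified through the central limit theorem. Finally, the resulting series of double factorials is resummed by successive changes of index. All three steps are absent here. We never need the distribution of $S_m$, and the only moments we compute are those of one uniform variable.

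For shot noise, Ref.~\cite{lerch} develops general allocation lemmas in terms of two ``effective 1-norms'', and then bounds those norms. We instead write down one explicit allocation, which is their worst-case allocation with all shift-rule coefficients given equal weight. Each shot then yields a bounded random monomial whose mean is the Taylor polynomial, and both noise bounds follow at once. Since the estimator is unbiased, we also save a factor of two in the mean square bound.

\section{Discussion}

The general surrogation theorem rests on the fact that exponential majorants survive both squaring and averaging. Squaring doubles the rate $h$, and averaging replaces it by a multiple of $h^2$.

Appendix~\ref{app:extensions} gives two complements, neither of which is used in the proof of the theorem. The first is that the computation is not tied to the hypercube. Ref.~\cite{lerch} anticipated extensions to unequal radii, Gaussian parameters and other geometries, but left them unproved. They all follow from Proposition~\ref{prop:other}. The second is that part (i) of Theorem~\ref{thm:informal} holds with a bound on first derivatives only, and without estimating any derivative (Proposition~\ref{prop:first}). The price is a truncation order that is polynomial, rather than at most logarithmic, in $1/\epsilon$.

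\appendix

\section{Preliminaries}

\subsection{Notation}

For a multi-index $\kv\in\{0,1,2,\dots\}^m$ we write $|\kv|=\sum_i k_i$, $\kv!=\prod_i k_i!$, $\uv^{\kv}=\prod_i u_i^{k_i}$ and $\partial^{\kv}=\prod_i\partial_i^{k_i}$. The number of multi-indices with $|\kv|\leq\kappa$ is $D=\binom{m+\kappa}{\kappa}\leq(m+1)^\kappa$. We use the multinomial theorem in the form
\begin{equation}\label{eq:multinomial}
    \sum_{|\kv|=s}\;\prod_{i=1}^m\frac{t_i^{k_i}}{k_i!}=\frac{(t_1+\dots+t_m)^s}{s!}\,,
\end{equation}
together with the elementary bound
\begin{equation}\label{eq:factorial}
    (2s+1)!=\prod_{j=1}^s 2j(2j+1)\geq\prod_{j=1}^s 6j=6^s s!\,.
\end{equation}

\subsection{Concentration of measure}

Markov's inequality states that $\Pr[X\geq t]\leq\Ebb[X]/t$ for $X\geq0$ and $t>0$. Hoeffding's inequality~\cite{hoeffding} states that if $|X|\leq B$, then the mean of $N$ independent copies of $X$ is within $B\sqrt{2\log(2/\delta)/N}$ of $\Ebb[X]$ with probability at least $1-\delta$.

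\subsection{Taylor remainder theorem}

If $g:[0,1]\to\mathbb{R}$ has $\kappa+1$ continuous derivatives, then
\begin{equation}\label{eq:lagrange}
    \Big|g(1)-\sum_{s=0}^{\kappa}\frac{g^{(s)}(0)}{s!}\Big|\leq\frac{\max|g^{(\kappa+1)}|}{(\kappa+1)!}\,.
\end{equation}

\section{General surrogatability guarantee}\label{app:general}

\subsection{Summary of the key results}

\subsubsection{Taylor surrogate construction}

We make the assumptions of Ref.~\cite{lerch}, merging their second and third into one.

\begin{assumption}\label{as:derivatives}
The function $f$ is smooth on $\VC(\alv^*,r)$, and there it satisfies $|\partial^{\kv}f|\leq\gamma^{|\kv|}\normO$ for all $\kv$.
\end{assumption}

\begin{assumption}\label{as:shift}
For every $\kv$ with $0\leq|\kv|\leq\kappa$ there is a representation
\begin{equation}\label{eq:shift}
    \partial^{\kv}f(\alv^*)=\sum_{j=1}^{N_d}b_{\kv,j}\,f(\alv_{\kv,j})\,,\qquad |b_{\kv,j}|\leq b_0\,,
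\end{equation}
whose coefficients and points are efficiently computable classically. For fixed $\kappa$, both $N_d$ and $b_0$ are at most polynomial in $m$.
\end{assumption}

Representations with fewer than $N_d$ terms are padded with zeros. The Taylor surrogate of order $\kappa$ is
\begin{equation}\label{eq:taylor}
    \fsur(\alv)=\sum_{|\kv|\leq\kappa}a_{\kv}\uv^{\kv}\,,\qquad a_{\kv}=\frac{r^{|\kv|}}{\kv!}\,\partial^{\kv}f(\alv^*)\,.
\end{equation}
By Eq.~\eqref{eq:multinomial}, the weights that multiply the derivatives add up to
\begin{equation}\label{eq:Z}
    Z:=\sum_{|\kv|\leq\kappa}\frac{r^{|\kv|}}{\kv!}=\sum_{s=0}^{\kappa}\frac{(rm)^s}{s!}\leq(1+rm)^\kappa\,.
\end{equation}
One round of data collection consists of the following steps.
\begin{enumerate}
    \item Draw $\kv$, with $|\kv|\leq\kappa$, with probability $r^{|\kv|}/(Z\,\kv!)$. Independently draw $j$ uniformly from $\{1,\dots,N_d\}$.
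    \item Take one shot at $\alv_{\kv,j}$, and call the outcome $o$.
    \item Record the monomial $Y(\uv)=Z N_d\,b_{\kv,j}\,o\;\uv^{\kv}$.
\end{enumerate}
The empirical surrogate $\fest$ is the mean of the monomials recorded in $N_s$ independent rounds.

\subsubsection{Worst-case and mean square error}

\begin{proposition}[Truncation error]\label{prop:truncation}
Let $\lambda=2\gamma^2mr^2/3$. Under Assumption~\ref{as:derivatives}, for every $\kappa\geq0$,
\begin{align}
    \max_{\alv\in\VC(\alv^*,r)}\big|f(\alv)-\fsur(\alv)\big|&\leq\normO\,\frac{(\gamma rm)^{\kappa+1}}{(\kappa+1)!}\,,\label{eq:trunc-worst}\\
    \Ebb_{\alv}\Big[\big(f(\alv)-\fsur(\alv)\big)^2\Big]&\leq\normO^2\sum_{s>\kappa}\frac{\lambda^s}{s!}\leq\normO^2\,\frac{\lambda^{\kappa+1}e^{\lambda}}{(\kappa+1)!}\,.\label{eq:trunc-mse}
\end{align}
\end{proposition}

\subsubsection{General surrogation guarantee}

\begin{theoremsup}[General Surrogation Guarantee, Formal]\label{thm:formal}
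Suppose that Assumptions~\ref{as:derivatives} and~\ref{as:shift} hold. Let $B=b_0N_dZ$, $\lambda=2\gamma^2mr^2/3$ and $\delta\in(0,1)$.
\begin{itemize}
    \item Worst-case error: for each $\alv\in\VC(\alv^*,r)$, with probability at least $1-\delta$,
    \begin{equation}\label{eq:main-worst}
        \big|\fest(\alv)-f(\alv)\big|\leq\normO\left(B\sqrt{\frac{2\log(2/\delta)}{N_s}}+\frac{(\gamma rm)^{\kappa+1}}{(\kappa+1)!}\right).
    \end{equation}
    If the first term in parentheses is replaced by $DB\sqrt{2\log(2D/\delta)/N_s}$, then with probability at least $1-\delta$ the bound holds at all points of the patch simultaneously.
    \item Average-case error: averaging over both the patch and the collected data $\mathcal{M}$,
    \begin{equation}\label{eq:main-mse}
        \Ebb_{\alv,\mathcal{M}}\Big[\big(\fest(\alv)-f(\alv)\big)^2\Big]\leq\normO^2\left(\frac{B^2}{N_s}+\frac{\lambda^{\kappa+1}e^{\lambda}}{(\kappa+1)!}\right).
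    \end{equation}
\end{itemize}
In particular, let $\normO,\gamma\in\OC(1)$ and $\delta\in\Theta(1)$. Then $\kappa\in\OC(1)$ and $N_s\in\OC(\poly(m))$ suffice to make the worst-case error an arbitrarily small constant when $r\in\OC(1/m)$, and likewise the average-case error when $r\in\OC(1/\sqrt m)$. The classical processing takes polynomial time.
\end{theoremsup}

This contains the formal theorem of Ref.~\cite{lerch}. Their worst-case bound, which is proved for each fixed $\alv$, is Eq.~\eqref{eq:main-worst} with $Z$ replaced by the larger quantity $e^{rm}$. Their average-case bound is twice the right-hand side of Eq.~\eqref{eq:main-mse}, with $Z$ replaced by $(\kappa+1)(rm)^\kappa/\kappa!$. This is at least $Z$ under the condition $rm>\kappa$ imposed in their proof, since the last term of the sum over $s$ in Eq.~\eqref{eq:Z} is then the largest. Their form of the bound needs some such condition: for $\kappa\geq1$ it tends to zero as $r\to0$ at fixed $N_s$. Our form holds for every $r$.

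Both sides of each bound scale in the same way with $O$, so we take $\normO=1$ when proving them.

\subsection{Truncation error: Proof of Proposition~\ref{prop:truncation}}

\begin{proof}
Put $h=\gamma r$ and $R(\uv)=f(\alv)-\fsur(\alv)$. By the chain rule, the $s$-th derivative of $g(t)=f(\alv^*+tr\uv)$ is a sum of $m^s$ terms, each of magnitude at most $h^s$, and $g^{(s)}(0)/s!=\sum_{|\kv|=s}a_{\kv}\uv^{\kv}$. Hence Eq.~\eqref{eq:lagrange} gives Eq.~\eqref{eq:trunc-worst}.

That bound tends to zero as the order grows, so $f$ equals its Taylor series on the patch and $R=\sum_{|\kv|>\kappa}a_{\kv}\uv^{\kv}$. Since $|a_{\kv}|\leq h^{|\kv|}/\kv!$, this series is majorized by $e^{h(u_1+\dots+u_m)}$. By Section~\ref{sec:majorants}, its square $R^2=\sum_{\lv}c_{\lv}\uv^{\lv}$ is majorized by $e^{2h(u_1+\dots+u_m)}$ and can be averaged term by term. Thus
\begin{equation}\label{eq:square}
    |c_{\lv}|\leq\frac{(2h)^{|\lv|}}{\lv!}\quad\text{for all }\lv\,,\qquad\text{and}\qquad c_{\lv}=0\quad\text{for }|\lv|<2\kappa+2\,,
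\end{equation}
the latter because $R$ has no terms of degree below $\kappa+1$. A monomial with an odd exponent has mean zero on $[-1,1]^m$, while $\uv^{2\kv}$ has mean $\prod_i(2k_i+1)^{-1}$. Applying Eqs.~\eqref{eq:square}, \eqref{eq:factorial} and~\eqref{eq:multinomial} in turn,
\begin{equation}\label{eq:key}
    \Ebb_{\alv}[R^2]
    \leq\sum_{|\kv|>\kappa}\;\prod_{i=1}^m\frac{(2h)^{2k_i}}{(2k_i+1)!}
    \leq\sum_{|\kv|>\kappa}\;\prod_{i=1}^m\frac{(2h^2/3)^{k_i}}{k_i!}
    =\sum_{s>\kappa}\frac{\lambda^s}{s!}\,.
\end{equation}
The last inequality in Eq.~\eqref{eq:trunc-mse} follows from $(\kappa+1+j)!\geq(\kappa+1)!\,j!$.
\end{proof}

\subsection{General surrogation guarantee: Proof of Supplemental Theorem~\ref{thm:formal}}

\begin{proof}
Fix $\uv\in[-1,1]^m$. By construction $|Y(\uv)|\leq B$, and by Eq.~\eqref{eq:shift}
\begin{equation}\label{eq:unbiased}
    \Ebb_{\mathcal{M}}[Y(\uv)]=\sum_{|\kv|\leq\kappa}\frac{r^{|\kv|}}{\kv!}\sum_{j=1}^{N_d}b_{\kv,j}f(\alv_{\kv,j})\,\uv^{\kv}=\fsur(\alv)\,.
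\end{equation}
Hoeffding's inequality and Eq.~\eqref{eq:trunc-worst} now give Eq.~\eqref{eq:main-worst}. For the simultaneous bound, note that the coefficient of $\uv^{\kv}$ in $Y$ is bounded by $B$ and has mean $a_{\kv}$. Apply Hoeffding's inequality to each of the $D$ coefficients with failure probability $\delta/D$, and add the errors using $|\uv^{\kv}|\leq1$.

Next, the mean square error at $\alv$ is the variance plus the squared bias, so
\begin{equation}
    \Ebb_{\mathcal{M}}\Big[\big(\fest(\alv)-f(\alv)\big)^2\Big]\leq\frac{B^2}{N_s}+\big(\fsur(\alv)-f(\alv)\big)^2 .
\end{equation}
Averaging over $\alv$ and using Eq.~\eqref{eq:trunc-mse} gives Eq.~\eqref{eq:main-mse}.

Finally, $\gamma rm$ is bounded when $r\in\OC(1/m)$, and $\lambda$ is bounded when $r\in\OC(1/\sqrt m)$. In either case a constant $\kappa$ makes the truncation term as small as desired. Then $D$, $Z$ and $B$ are at most polynomial in $m$, so polynomially many shots do the same for the noise term. Sampling $\kv$ and evaluating $\fest$ involve lists of length $D$, and so take polynomial time.
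\end{proof}

\subsection{Arbitrary derivative estimators: Proof of Theorem~\ref{thm:informal}}

Theorem~\ref{thm:informal} allows the derivatives to be estimated by any efficient method, so we deduce it directly from Proposition~\ref{prop:truncation}.

\begin{proof}
Choose a constant $\kappa$ for which the bound~\eqref{eq:trunc-mse} is at most $\delta\epsilon^2/4$ in case (i), or the bound~\eqref{eq:trunc-worst} is at most $\epsilon/2$ in case (ii). Then $|f-\fsur|\leq\epsilon/2$ on at least a fraction $1-\delta$ of the patch in case (i), by Markov's inequality, and everywhere on it in case (ii). Estimate each of the $D$ derivatives in Eq.~\eqref{eq:taylor} to within $\epsilon/(2Z)$, with failure probability $\delta/D$. This takes polynomial time. If no estimate fails, then by Eq.~\eqref{eq:Z} the resulting polynomial is within $\epsilon/2$ of $\fsur$ on the whole patch.
\end{proof}

\section{Extensions}\label{app:extensions}

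\subsection{Other parameter distributions}

\begin{proposition}[Mean square error beyond the hypercube]\label{prop:other}
Let $\xv=\alv-\alv^*$ be a random vector whose law is unchanged by flipping the sign of any one coordinate. Suppose that $\Ebb[\xv^{2\kv}]\leq\Ebb[\zv^{2\kv}]$ for all $\kv$, where the $z_i$ are independent centered Gaussians with variances $\sigma_i^2$. If Assumption~\ref{as:derivatives} holds on a convex set containing the support of $\alv$, then Eq.~\eqref{eq:trunc-mse} holds for this distribution with $\lambda=2\gamma^2\sum_i\sigma_i^2$.
\end{proposition}

\begin{proof}
By symmetry the convex set contains $\alv^*$. Arguing as for Eq.~\eqref{eq:square}, we have $R^2=\sum_{|\lv|\geq2\kappa+2}c_{\lv}\xv^{\lv}$ on the support, with $|c_{\lv}|\leq(2\gamma)^{|\lv|}/\lv!$. Since $\Ebb[z_i^{2k}]=(2k)!\,\sigma_i^{2k}/(2^kk!)$, Eq.~\eqref{eq:multinomial} gives
\begin{equation}\label{eq:general}
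    \sum_{|\kv|=s}\frac{(2\gamma)^{2s}}{(2\kv)!}\,\Ebb[\xv^{2\kv}]\leq\sum_{|\kv|=s}\;\prod_{i=1}^m\frac{(2\gamma^2\sigma_i^2)^{k_i}}{k_i!}=\frac{\lambda^s}{s!}\,.
\end{equation}
Summing over all $s$ shows that $\prod_i\cosh(2\gamma x_i)$ has finite mean. As $\sum_{\lv}|c_{\lv}\xv^{\lv}|\leq 2^m\prod_i\cosh(2\gamma x_i)$, we may average $R^2$ term by term. Monomials with an odd exponent have mean zero, and summing Eq.~\eqref{eq:general} over $s>\kappa$ completes the proof.
\end{proof}

The hypothesis clearly holds for independent centered Gaussians. By Eq.~\eqref{eq:factorial}, it holds for the uniform distribution on a box with radii $r_i$, with $\sigma_i^2=r_i^2/3$. It also holds for any rotation-invariant distribution in a Euclidean ball of radius $\ell$, with $\sigma_i^2=\ell^2/m$. In that case each of $\xv$ and $\zv$ is a uniform direction times an independent length, and $\Ebb[\lVert\xv\rVert_2^{2s}]\leq\ell^{2s}\leq\Ebb[\lVert\zv\rVert_2^{2s}]$ by Jensen's inequality.

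When $\sum_i\sigma_i^2\in\OC(1)$, each monomial of constant degree has second moment $\OC(1)$. Estimating the derivatives to within $\eta$ then adds $\OC(D\eta)$ to the root mean square error. Hence part (i) of Theorem~\ref{thm:informal} carries over to these distributions.

\subsection{Surrogation from first-derivative bounds}

The next statement applies the low-degree algorithm of Linial, Mansour and Nisan~\cite{lmn} in a basis adapted to the patch. Du, Hsieh and Tao~\cite{du} use a gradient bound in the same way for Pauli-rotation circuits on the full parameter torus.

\begin{proposition}[First derivatives suffice on average]\label{prop:first}
Suppose only that $f$ is continuously differentiable on $\VC(\alv^*,r)$, with $|\partial_if|\leq\gamma\normO$ for all $i$. For each $\kappa\geq 0$, taking $N_s$ shots at independent uniform points of the patch yields a surrogate $\overline{f}$ with $D$ terms such that
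\begin{equation}
    \Ebb_{\alv,\mathcal{M}}\Big[\big(\overline{f}(\alv)-f(\alv)\big)^2\Big]\leq\normO^2\left(\frac{D}{N_s}+\frac{4\gamma^2mr^2}{\pi^2(\kappa+1)}\right).
\end{equation}
\end{proposition}

\begin{proof}
Regard $f$ as a function $G$ of $\vv\in[0,1]^m$, where $u_i=2v_i-1$, so that $|\partial_iG|\leq2\gamma r$. Let $G_{\kv}$ be its coefficients in the orthonormal basis $\phi_{\kv}(\vv)=\prod_{i:k_i>0}\sqrt2\cos(\pi k_iv_i)$. Fix $i$. Replacing the $i$-th cosine by a sine in each $\phi_{\kv}$ with $k_i>0$ gives another orthonormal family. The sines vanish at both endpoints, so integration by parts shows that $\partial_iG$ has coefficients $-\pi k_iG_{\kv}$ in this family. Bessel's inequality gives $\pi^2\sum_{\kv}k_i^2G_{\kv}^2\leq4\gamma^2r^2$. Summing over $i$ and using $\sum_ik_i^2\geq|\kv|$,
\begin{equation}
    \sum_{|\kv|>\kappa}G_{\kv}^2\leq\frac{4\gamma^2mr^2}{\pi^2(\kappa+1)}\,.
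\end{equation}
If a shot at a uniform point $\vv$ has outcome $o$, then $o\,\phi_{\kv}(\vv)$ has mean $G_{\kv}$ and variance at most one. Let $\overline{G}_{\kv}$ be its empirical mean, and set $\overline{f}=\sum_{|\kv|\leq\kappa}\overline{G}_{\kv}\phi_{\kv}$. Parseval's identity gives the claim.
\end{proof}

For $r\in\OC(1/\sqrt m)$ and $\gamma,\normO\in\OC(1)$, this bound is at most $\epsilon^2\delta^2$ with constant $\kappa$ and polynomial $N_s$. Applying Markov's inequality first to the data and then to $\alv$ gives the conclusion of part (i) of Theorem~\ref{thm:informal}.

\end{document}
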